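# The Exact Pareto Frontier of Multi-armed Bandit Experiments: Sharp Constants and Vanishing Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit experiment is judged by the welfare its participants lose (the regret) and by the error of the treatment effects it reports. Simchi-Levi and Wang (2023) showed that, when all gaps are of constant order, a design is Pareto optimal if and only if the error times the square root of the regret is $\widetilde{\mathcal O}(1)$. We remove the logarithms, identify the constant and drop the assumption on the gaps. For rewards in $[-1,1]$, the minimax value of the product converges to $8/\sqrt{27\pi}$ with two arms and to $8\sqrt{2(K-1)/(27\pi)}$ with $K\ge3$ arms. A design is Pareto optimal, constants included, if and only if its worst-case error and regret attain this value. For two arms this holds without exception, and for $K$ arms it holds whenever the regret is at least $K-1$ times the minimax regret. We then show that one convex program gives the regret needed at each individual instance with nondegenerate variances, up to a factor $1+o(1)$. This result covers all gaps much larger than $n^{-1/2}$, where $n$ is the horizon, and regrets from logarithmic to linear order.

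## 1 Introduction

Multi-armed bandit (MAB) algorithms move experimental units toward the treatments that have performed well so far. The units benefit, but the weaker treatments are observed less often and their effects are estimated less accurately. Simchi-Levi and Wang (2023) formulated this conflict as a minimax problem with two objectives. They proved that, on well-separated instances and up to logarithmic factors, the best error is the inverse square root of the regret.

Consider a sponsor who must report the effect of a drug with a prescribed accuracy, and who wants to harm as few patients as possible along the way. A rate gives this sponsor limited guidance. It calls the balanced randomized controlled trial (RCT) optimal, although we will see that the same worst-case accuracy is available at $8/27$ of the worst-case regret. It does not say how much accuracy comes for free from the exploration that any bandit algorithm must do. It also does not apply when the drug and the control are close. Simchi-Levi and Wang list constants, logarithms and small gaps as open problems, and later work has narrowed the uncertainty to constant factors in related formulations (Section 1.3).

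This paper asks *exactly how much regret a prescribed accuracy costs*, both in the worst case and at each instance.

### 1.1 Preliminaries

The number of arms $K\ge2$ is fixed and the horizon $n$ is known. An instance $\nu=(P_1,\dots,P_K)$ consists of arbitrary reward distributions on $[-1,1]$, with means $\mu_i$ and variances $\sigma_i^2$. Put $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$, $\Delta_{\max}=\max_i\Delta_i$ and $\Delta^{(i,j)}=\mu_i-\mu_j$. Let $\Delta_{\min}\ge0$ be the difference between the two largest means. We write $\mathcal E$ for the class of all instances, and
$$\mathcal E(\delta)=\{\nu:\Delta_{\min}\ge\delta\},\qquad \mathcal V_s=\{\nu:\sigma_i\ge s\text{ for all }i\}.$$

A *design* specifies, for each $n$, a possibly randomized adaptive policy and estimators $\hat\Delta^{(i,j)}\in[-2,2]$. If $N_i$ is the number of pulls of arm $i$, the regret and the error are
$$R_\nu=\sum_i\Delta_i\,\mathbb E_\nu N_i,\qquad e_\nu=\max_{i<j}\mathbb E_\nu\big|\hat\Delta^{(i,j)}-\Delta^{(i,j)}\big|.$$
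Let $\bar R_n$ and $\bar e_n$ be their suprema over $\mathcal E$. The minimax regret $R_n^*$ is the infimum of $\bar R_n$ over policies. It is of order $\sqrt n$ (Auer et al. 2002, Audibert and Bubeck 2009).

Simchi-Levi and Wang compare the fronts of the sets $\{(R_\nu,e_\nu)\}_\nu$ up to logarithmic factors. We compare the two worst-case values, and we count any constant-factor gain as an improvement.

**Definition 1 (Sharp Pareto optimality).** *A design with values $(\bar R_n',\bar e_n')$ dominates a design with values $(\bar R_n,\bar e_n)$ if*
$$\limsup_n\max\Big\{\frac{\bar R'_n}{\bar R_n},\frac{\bar e'_n}{\bar e_n}\Big\}\le1\quad\text{and}\quad\liminf_n\min\Big\{\frac{\bar R'_n}{\bar R_n},\frac{\bar e'_n}{\bar e_n}\Big\}<1.$$
*A design that no design dominates is sharply Pareto optimal.*

We describe an accuracy target by a number $T$. The target error is $\varepsilon(T)=\sqrt{2/(\pi T)}$, the mean absolute value of a centered Gaussian with variance $1/T$. The fixed allocations that deliver this variance are
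$$\mathcal M(\nu,T)=\Big\{m\in[0,\infty)^K:\ \sum_im_i\le n,\ \ \frac{\sigma_i^2}{m_i}+\frac{\sigma_j^2}{m_j}\le\frac1T\ \text{ for all }i\ne j\Big\},$$
with $0/0=0$. This set is nonempty for every $\nu$ when $T\le n/(2K)$. Finally, define
$$\kappa=\frac{32}{27},\qquad q_K=\begin{cases}1,&K=2,\\2(K-1),&K\ge3,\end{cases}\qquad c_K=\sqrt{\frac{2\kappa q_K}{\pi}}.$$

### 1.2 Contributions and Main Results

Our first result evaluates the minimax product that Simchi-Levi and Wang place between $\Omega(1)$ and $\widetilde{\mathcal O}(1)$, now over all instances:
$$\lim_{n\to\infty}\ \inf_{\text{designs}}\ \sup_{\nu\in\mathcal E}\ e_\nu\sqrt{R_\nu}=c_K.$$
Moreover, a design with $\bar R_n\ge(K-1)R_n^*$ is sharply Pareto optimal *if and only if*
$$\bar e_n\sqrt{\bar R_n}\to c_K.\tag{1}$$
For $K=2$ the restriction on $\bar R_n$ is empty. The frontier follows this one curve all the way to the smallest achievable error.

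Our second result is the frontier at each instance. If the variances are bounded below and $n\Delta_{\min}^2\to\infty$, the regret that accuracy $\varepsilon(T)$ costs near $\nu$ is asymptotic to
$$\Phi_n(\nu,T)=\min_{m\in\mathcal M(\nu,T)}\sum_{i:\Delta_i>0}\Delta_i\max\{m_i,\ell_i\},\qquad \ell_i=\frac{\log(1+n\Delta_i^2)}{d(P_i,\mu^*)}.\tag{2}$$
Here $d(P,u)$ is the infimum of $\mathrm{KL}(P\|Q)$ over distributions $Q$ on $[-1,1]$ with mean at least $u$. The lower bound holds under a weak consistency condition. The upper bound is attained at all these instances simultaneously, by a design that knows neither the gaps nor the variances. This gives a necessary and sufficient condition for vanishing gaps.

### 1.3 Related Work

**Regret against inference.** Our starting point is Simchi-Levi and Wang (2023, 2025). The closest later work is Ma, Cai and Wei (2026). For Gaussian noise of known variance, they determine the product of root regret and confidence interval length up to constant factors. They obtain its dependence on the gaps, including the two-armed order $\sigma\sqrt\Delta$ and the precision $\Delta/\sqrt{\log n}$ of regret-optimal policies. Their intervals and their linear and smooth models are outside our scope. Xie et al. (2026) and Wang and Zhang (2026) obtain rates for combinatorial and regularized experiments. Erraqabi et al. (2017) and Lin et al. (2026) use oracle allocation programs as benchmarks for weighted sums of the two objectives. Our bounds match in the leading constant, and our lower bounds allow adaptive policies and arbitrary estimators.

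**Exact regret asymptotics.** The terms $\ell_i$ go back to Lai and Robbins (1985) and Burnetas and Katehakis (1996), and the logarithm $\log(n\Delta^2)$ to Lai (1987). Honda and Takemura (2010), Cappé et al. (2013) and Garivier et al. (2022) developed policies based on $d$ for bounded rewards. Our index is a variant of empirical KL-UCB built on the dual formula of Honda and Takemura. We write it with betting martingales as in Waudby-Smith and Ramdas (2024).

**Sequential estimation and design.** Choosing an allocation from a pilot is standard (Hahn et al. 2011). Ma et al. (2026) also explore up to the target accuracy before minimizing regret. Our Bayesian lower bound follows the tradition of Blyth (1951) and Hájek (1972). Passing from it to a sharp product at a single instance takes a further argument, which uses a point selection in the style of Ekeland (1974).

All proofs not given in the text are in the appendix.

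## 2 Minimax Experimental Design

We first prove the lower bound, which makes (1) sufficient. We then build designs that attain it, which makes (1) necessary.

### 2.1 A Sharp Lower Bound and a Sufficient Condition

**Theorem 1.** *Every design satisfies the following.*

*(a) $\liminf_n\sup_{\nu\in\mathcal E}e_\nu\sqrt{R_\nu}\ge c_K$.*

*(b) $\liminf_n\sqrt n\,\bar e_n\ge\sqrt{4K/\pi}$.*

*(c) For each $\eta>0$ there is $M'=M'(\eta,K)$ such that, for all $n$,*
$$\sup_{\nu\in\mathcal E(1)}e_\nu\cdot\Big(\sup_{\nu\in\mathcal E(1)}R_\nu+M'\Big)^{1/2}\ge(1-\eta)c_K.$$

In (a), error and regret are evaluated at the same instance, and nothing is assumed about the design. The number $\kappa$ is the largest possible value of $\Delta_i\sigma_i^2$, because
$$\Delta_i\sigma_i^2\le(1-\mu_i)(1-\mu_i^2)\le\kappa,\tag{3}$$
with the maximum at $\mu_i=-1/3$. The factor $2$ in $q_K$ appears at $K=3$ because two suboptimal arms must then be compared with each other. Part (b) says that $T\le n/(2K)$ is asymptotically the whole range of achievable worst-case accuracies.

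**Theorem 2.** *A design satisfying (1) is sharply Pareto optimal.*

*Proof.* A dominating design would have $\liminf\bar e'_n(\bar R'_n)^{1/2}<c_K$, contrary to Theorem 1(a). ∎

### 2.2 An Algorithm and a Necessary Condition

#### 2.2.1 Algorithm and regret bound

When $T$ is proportional to $n$, the noise in the best arm is no longer negligible, so one might expect the frontier to bend. The next lemma shows that this does not affect the worst case.

**Lemma 1.** *For every $\nu\in\mathcal E$ and $T\le n/(2K)$, some $m\in\mathcal M(\nu,T)$ has $\sum_i\Delta_im_i\le\kappa q_KT$.*

Algorithm 1 finds such an allocation from a pilot. The quantities $\hat\sigma_i$, $\hat\Delta_i$ and $\hat\Delta_{\min}$ refer to the instance $\hat\nu$ formed by the empirical distributions of the pilot.

> **Algorithm 1: Pilot, allocate, exploit**
>
> **Input:** $\gamma\in(0,1/8]$ and $T\in[2/\gamma,\ n/(2K)]$.
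>
> **Phase 1.** Pull each arm $\lceil\gamma T\rceil$ times and form $\hat\nu$.
>
> **Phase 2.** Let $\hat m$ be the least-norm minimizer of $\sum_i\hat\Delta_im_i$ over
> $$\hat{\mathcal M}=\Big\{m\in[\gamma T,T/\gamma]^K:\sum_im_i\le(1-\gamma)n,\ \ \frac{\hat\sigma_i^2}{m_i}+\frac{\hat\sigma_j^2}{m_j}\le\frac{1+6\gamma}T\ \text{ for all }i\ne j\Big\}.$$
> Pull each arm $i$ another $\lceil\hat m_i\rceil$ times. **Output** as $\hat\Delta^{(i,j)}$ the differences of the Phase 2 sample means.
>
> **Phase 3.** If $\hat\Delta_{\min}>2\gamma$, play the best arm of $\hat\nu$ until the end. Otherwise, start afresh a policy whose worst-case regret over $n$ rounds is at most $R_n^*+1$.

The set $\hat{\mathcal M}$ contains the constant vector with entries $2(1-\gamma)T$. The first two phases use at most $K\gamma T+2K+(1-\gamma)n\le n$ rounds. The algorithm is therefore well defined.

**Theorem 3.** *Fix $\gamma$ and let $T=T_n$. There is $C=C(K)$ such that Algorithm 1 has $R_\nu\le(\kappa q_K+C\gamma)T$ for all large $n$,*

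*(a) uniformly over $\mathcal E$, if $\kappa q_KT\ge(K-1)R_n^*$;*

*(b) uniformly over $\mathcal E(\delta)$, if $T/\log n\to\infty$ and $\gamma<\delta/4$.*

#### 2.2.2 Inference for the treatment effects

The Phase 2 sample sizes are fixed before the Phase 2 rewards are seen. Adaptivity therefore causes no bias.

**Theorem 4.** *Let $\hat m\in\hat{\mathcal M}$ be any function of the pilot, and let Phase 3 be arbitrary. The estimators are unbiased, and $\bar e_n\le(1+4\gamma)\varepsilon(T)$ whenever $T\ge T_0(\gamma,K)$.*

#### 2.2.3 The exact condition

**Theorem 5.** *A design with $\bar R_n\ge(K-1)R_n^*$ for all large $n$ is sharply Pareto optimal if and only if $\bar e_n\sqrt{\bar R_n}\to c_K$.*

*If all suprema are taken over $\mathcal E(\delta)$ for a fixed $\delta\in(0,1]$, the same equivalence holds for every design with $\bar R_n/\log n\to\infty$ and $\bar R_n/n\to0$.*

Letting $\gamma\to0$ slowly in Theorems 3 and 4 with $T=n/(2K)$, and comparing with Theorem 1, also gives the following.

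**Corollary 1.** *The minimax value of $e_\nu\sqrt{R_\nu}$ over $\mathcal E$ converges to $c_K$. The smallest achievable worst-case error, $(1+o(1))\sqrt{4K/(\pi n)}$, is attained with worst-case regret $(1+o(1))\kappa q_Kn/(2K)$.*

The balanced RCT has worst-case regret $2(K-1)n/K$, so it is dominated. A fraction $8/27$ of its regret suffices for $K=2$, and a fraction $16/27$ for $K\ge3$.

## 3 Extension to Individual Instances and Small Gaps

A minimax design may spend more than it needs at instances that are not the hardest. Program (2) records the two reasons to sample a suboptimal arm. About $\ell_i$ pulls are needed to rule it out, and $m_i$ pulls are needed to estimate it. The same pulls can serve both purposes.

Algorithm 2 uses this in Phase 2 and runs an index policy in Phase 3. Let $X_{i,1},X_{i,2},\dots$ be the rewards of arm $i$ after the pilot, including those of Phase 2. Let $\Lambda=\{(1+\gamma)^j/\sqrt n:j=0,1,\dots\}$. Arm $i$ has *rejected* a level $u<1$ if
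$$\prod_{l=1}^k\big(1+\lambda(u-X_{i,l})\big)>3n\lambda^2\tag{4}$$
for some $\lambda\in\Lambda$ with $\lambda(1-u)<1$ and some $k$ not exceeding its current number of post-pilot pulls. Its index $U_i$ is the infimum of its rejected levels, or $1$ if there are none.

> **Algorithm 2: Instance-adaptive version**
>
> **Phases 1 and 2.** Proceed as in Algorithm 1, with the objective $\sum_{i:\hat\Delta_i>0}\hat\Delta_i\max\{m_i,\hat\ell_i\}$, where $\hat\ell_i$ is computed from $\hat\nu$.
>
> **Phase 3.** In every remaining round, pull an arm with the largest $U_i$.

As in the theory of Lai and Robbins, a lower bound at one instance must exclude designs that do well there by failing elsewhere.

**Definition 2 (Consistency).** *At horizon $n$, a design is $(A,a)$-consistent at level $T$ if every $\nu\in\mathcal E$ with $\Delta_{\min}>0$ satisfies*
$$R_\nu\le A\,\big(T\Delta_{\max}+1/\Delta_{\min}\big)\,(1+n\Delta_{\min}^2)^a.$$

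**Theorem 6.** *For all $s,\eta\in(0,1)$ there are $\gamma$ and $C$ such that, whenever $C\le T\le n/(2K)$, Algorithm 2 satisfies $\bar e_n\le(1+\eta)\varepsilon(T)$ and*
$$R_\nu\le(1+\eta)\,\Phi_n(\nu,T)+C\min\{\sqrt n,\ 1/\Delta_{\min}\}\qquad\text{for all }\nu\in\mathcal V_s.$$
*For every $a>0$ it is $(A,a)$-consistent at level $T$, with $A=A(a,\gamma,K)$.*

On $\mathcal V_s$, Lemma 3 in the appendix shows that $\Phi_n$ is at least a constant times $\log(1+n\Delta_{\min}^2)/\Delta_{\min}$. The remainder is thus negligible whenever $n\Delta_{\min}^2\to\infty$, however slowly.

An estimator can be unusually accurate at a single point, so the converse is stated on small neighborhoods. With $W$ the 1-Wasserstein distance, put
$$\mathcal U_\rho(\nu)=\big\{\nu':W(P_i',P_i)\le\rho\max\{\Delta_i,\Delta_{\min}\}\text{ for all }i\big\}.$$

**Theorem 7.** *For all $s,\eta,\rho,a\in(0,1)$ and $A>0$ there is $G$ with the following property. Let $0<T\le n/(2K)$, $\nu\in\mathcal V_s$ and $n\Delta_{\min}^2\ge G$. For every design that is $(A,a)$-consistent at level $T$,*
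$$\sup_{\nu'\in\mathcal U_\rho(\nu)}e_{\nu'}\le(1-\eta)\varepsilon(T)\quad\Longrightarrow\quad\sup_{\nu'\in\mathcal U_\rho(\nu)}R_{\nu'}\ge(1-a-\eta)\,\Phi_n(\nu,T).$$

Call a regret budget $B_n$ *attainable* at $(\nu_n,T_n)$ if, for every $\eta>0$, there are $\rho>0$, $A$ and a design with three properties for all large $n$. It is $(A,\eta)$-consistent at level $T_n$, it has $\bar e_n\le(1+\eta)\varepsilon(T_n)$, and its regret is at most $(1+\eta)B_n$ throughout $\mathcal U_\rho(\nu_n)$.

**Theorem 8.** *Let $\nu_n\in\mathcal V_s$ with $n\Delta_{\min}(\nu_n)^2\to\infty$. Let $T_n\to\infty$ with $\limsup T_n/n<1/(2K)$. A budget $B_n$ is attainable at $(\nu_n,T_n)$ if and only if*
$$\liminf_n\frac{B_n}{\Phi_n(\nu_n,T_n)}\ge1.$$

The gaps may vanish at different rates, and $T_n$ may grow arbitrarily slowly.

## 4 Discussion

We spell out Theorem 8 for two arms and $T=o(n)$. Let $\Delta$ be the gap, let $P$ and $\sigma^2$ belong to the worse arm, and write $\varepsilon=\varepsilon(T)$. The better arm can receive $n/2$ pulls at no cost, so
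$$\Phi_n\sim\Delta\max\Big\{\frac{2\sigma^2}{\pi\varepsilon^2},\ \frac{\log(n\Delta^2)}{d(P,\mu^*)}\Big\}.$$
When $\Delta\to0$, Lemma 3 gives $d(P,\mu^*)\sim\Delta^2/(2\sigma^2)$. The two terms then cross at
$$\varepsilon_0=\frac{\Delta}{\sqrt{\pi\log(n\Delta^2)}},$$
whatever the reward distributions are.

**Case 1: $n^{-1/2}\ll\Delta\ll1$ and $\varepsilon\ge\varepsilon_0$.** Inference costs nothing to first order, and the optimal regret is asymptotic to $2\sigma^2\log(n\Delta^2)/\Delta$. Simchi-Levi and Wang (2023, Section 4) leave open the best error at this regret and put forward $\sqrt{\Delta/\log n}$ as a lower bound. The exact answer is $\varepsilon_0$, which is of smaller order when $\Delta=n^{-p}$ with $0<p<1/2$.

**Case 2: $n^{-1/2}\ll\Delta\ll1$ and $\varepsilon<\varepsilon_0$.** The accuracy constraint binds, and the frontier is $\varepsilon\sqrt R\sim\sigma\sqrt{2\Delta/\pi}$.

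**Case 3: $\Delta=\mathcal O(n^{-1/2})$.** The minimax results and Theorem 6 include these instances. The remainder in Theorem 6 is no longer negligible, however, and we do not determine their individual constants.

For $K\ge3$, program (2) has a closed form when $\max_i\ell_i\ll T\ll n$. Let $w$ be the largest of the numbers $\Delta_i\sigma_i^2$ and let $w'$ be the sum of the others. At most one suboptimal arm can have $T\sigma_i^2/m_i>1/2$, and it is best to give this role to the arm attaining $w$. Hence
$$\frac{\Phi_n}T\sim\min_{1/2\le x<1}\Big\{\frac wx+\frac{w'}{1-x}\Big\}=\begin{cases}2(w+w'),&w\le w',\\(\sqrt w+\sqrt{w'})^2,&w>w'.\end{cases}$$

Some limitations remain. For $K\ge3$, we do not know whether (1) is necessary when $R_n^*\le\bar R_n<(K-1)R_n^*$. Our designs use the horizon and guarantee accuracy only at the end of the experiment. We have also not optimized lower-order terms or their dependence on $K$.

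## 5 Concluding Remarks

For bounded rewards, the worst-case trade-off between regret and error is the curve $\bar e_n\sqrt{\bar R_n}=c_K$, and the balanced RCT lies a constant factor away from it. At an individual instance, the trade-off is given by program (2), which joins the Lai–Robbins bound to a variance allocation problem and stays exact as the gaps vanish.

## References

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. In *COLT*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Annals of Mathematical Statistics*, 22.

Burnetas, A. N. and Katehakis, M. N. (1996). Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 17.

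Cappé, O., Garivier, A., Maillard, O.-A., Munos, R., and Stoltz, G. (2013). Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*, 41.

Ekeland, I. (1974). On the variational principle. *Journal of Mathematical Analysis and Applications*, 47.

Erraqabi, A., Lazaric, A., Valko, M., Brunskill, E., and Liu, Y.-E. (2017). Trading off rewards and errors in multi-armed bandits. In *AISTATS*.

Garivier, A., Hadiji, H., Ménard, P., and Stoltz, G. (2022). KL-UCB-switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *Journal of Machine Learning Research*, 23.

Garivier, A., Ménard, P., and Stoltz, G. (2019). Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability*, 38.

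Hahn, J., Hirano, K., and Karlan, D. (2011). Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics*, 29.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. In *Sixth Berkeley Symposium on Mathematical Statistics and Probability*.

Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. In *COLT*.

Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6.

Lin, Y.-S. W., Ham, D. W., and Bojinov, I. (2026). Benefits and costs of adaptive sampling. arXiv:2604.24652.

Ma, W., Cai, T. T., and Wei, Y. (2026). Optimal regret–inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557.

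Simchi-Levi, D. and Wang, C. (2023, 2025). Multi-armed bandit experimental design: Online decision-making and adaptive inference. In *AISTATS* (2023); journal version in *Management Science* (2025).

Wang, Z. and Zhang, Z. (2026). Regret, regularization, and inference: A three-dimensional trade-off in online experimental design. arXiv:2612.14199.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86.

Xie, H., Cao, J., and Xu, K. (2026). Adaptive combinatorial experimental design: Pareto optimality for decision-making and inference. In *AISTATS*.

## Appendix A Tools

Positive constants $c,C$ may change between lines. They depend only on $K$ and, where a variance bound is assumed, on $s$. Constants $C_\gamma$ may also depend on $\gamma$. We regard the rewards of each arm as an infinite i.i.d. sequence revealed in order.

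On $[-1,1]$, the mean is 1-Lipschitz and the variance is 4-Lipschitz with respect to $W$. We also use the change-of-measure inequality of Garivier et al. (2019). For any instances $\nu,\nu'$ and any statistic $Z\in[0,1]$ of the experiment, it gives
$$\sum_i\mathbb E_\nu[N_i]\,\mathrm{KL}(P_i\|P_i')\ \ge\ \mathbb E_\nu[Z]\log\frac1{\mathbb E_{\nu'}[Z]}-\log2.\tag{5}$$

### A.1 A Bayesian bound with the exact constant

Let $P$ have mean $\mu$ and variance $\sigma^2\ge s^2$, and let $[y_-,y_+]$ be the convex hull of its support. Since $\sigma^2\le(\mu-y_-)(y_+-\mu)$, every $t$ with $|t-\mu|<s^2/2$ is the mean of an exponential tilt $P^{[t]}$ of $P$. Tilts are stochastically ordered, so $W(P^{[t]},P)=|t-\mu|$. The variance $V(t)$ of $P^{[t]}$ is therefore within $4|t-\mu|$ of $\sigma^2$.

**Lemma 2.** *For $s,\eta\in(0,1)$ there are $r_0,M>0$ with the following property. Let $\nu$ be an instance and let $J$ be a set of arms with $\sigma_l\ge s$ for $l\in J$. Let $\mathcal X=\prod_{l\in J}I_l$, where $I_l\subset[\mu_l-r_0,\mu_l+r_0]$ are intervals. Obtain $\mathcal X^-$ by removing a length $b_l>0$ from both ends of each $I_l$. For $x\in\mathcal X$, let $\nu_x$ replace $P_l$ by $P_l^{[x_l]}$ for $l\in J$. Put*
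$$k_l=\lceil M/b_l^2\rceil,\qquad v_l(x)=\frac{\sigma_l^2}{\mathbb E_xN_l+k_l}\quad(l\in J),\qquad v_l=0\quad(l\notin J).$$
*Then, for every design and all $i\neq j$,*
$$\int_{\mathcal X}\mathbb E_x\big|\hat\Delta^{(i,j)}-\Delta^{(i,j)}(\nu_x)\big|\,dx\ \ge\ (1-\eta)\sqrt{2/\pi}\int_{\mathcal X^-}\sqrt{v_i(x)+v_j(x)}\,dx.$$

*Proof.* We may assume that $J'=J\cap\{i,j\}$ is nonempty. Take a small $\zeta>0$ and set $r_0=\zeta s^2/4$, so that $V_l(t)\in[(1-\zeta)\sigma_l^2,(1+\zeta)\sigma_l^2]$ on $I_l$. Give $x$ the uniform prior on $\mathcal X$. Reveal to the estimator $k_l$ extra initial rewards of each arm $l\in J$, which the policy ignores. Let $n_l=N_l+k_l$, and let $\bar x_l$ be the mean of these $n_l$ rewards.

The policy's factors in the likelihood do not depend on $x$. The coordinates are therefore independent under the posterior, and the log-density of coordinate $l$ has derivative $n_l(\bar x_l-t)/V_l(t)$. If $\bar x_l\in I_l$, the ratio of this density at $t\in I_l$ to its value at $\bar x_l$ lies between
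$$\exp\Big(-\frac{n_l(t-\bar x_l)^2}{2(1-\zeta)\sigma_l^2}\Big)\quad\text{and}\quad\exp\Big(-\frac{n_l(t-\bar x_l)^2}{2(1+\zeta)\sigma_l^2}\Big).$$
Hence, on $I_l$, the posterior density is at least $\sqrt{(1-\zeta)/(1+\zeta)}$ times the density of $\mathcal N(\bar x_l,a_l^2)$, where $a_l^2=(1-\zeta)\sigma_l^2/n_l\le b_l^2/M$. Set $a_l=0$ for $l\notin J$.

Let $\mathcal G$ be the event that, for each $l\in J'$, the point $\bar x_l$ lies in $I_l$ at distance at least $b_l/2$ from its ends. Let $Z_i,Z_j$ be independent standard Gaussians, and let $\mathcal Z=\{|Z_i|,|Z_j|\le\sqrt M/2\}$. On $\mathcal G$ and $\mathcal Z$ we have $\bar x_l+a_lZ_l\in I_l$ for $l\in J'$. By symmetry and Cauchy–Schwarz, every real $z$ satisfies
$$\mathbb E\big[|z+a_iZ_i-a_jZ_j|;\mathcal Z\big]\ge\mathbb E\big[|a_iZ_i-a_jZ_j|;\mathcal Z\big]\ge\sqrt{a_i^2+a_j^2}\,\Big(\sqrt{2/\pi}-2\exp(-M/16)\Big).$$
For small $\zeta$ and large $M$, the posterior risk of any estimator is thus at least
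$$(1-\eta/2)\sqrt{2/\pi}\;\mathbf 1_{\mathcal G}\,Y^{-1/2},\qquad Y=\Big(\sum_{l\in J'}\sigma_l^2/n_l\Big)^{-1}.$$

Now fix $x\in\mathcal X^-$. By Hoeffding's lemma and Ville's inequality, the running mean of arm $l$ deviates from $x_l$ by more than $b_l/2$ at some sample size at least $k_l$ with probability at most $2\exp(-k_lb_l^2/8)$. So $\mathbb P_x(\mathcal G)\ge1-4\exp(-M/8)$. Hölder's inequality and the concavity of $Y$ in $(n_l)$ give
$$\mathbb E_x[\mathbf 1_{\mathcal G}Y^{-1/2}]\ge\mathbb P_x(\mathcal G)^{3/2}(\mathbb E_xY)^{-1/2}\ge\mathbb P_x(\mathcal G)^{3/2}\sqrt{v_i(x)+v_j(x)}.$$
The Bayes risk is the prior average of the expected posterior risk. Restricting this average to $\mathcal X^-$ and taking $M$ large proves the lemma. ∎

### A.2 Stability of the divergence

Let $P$ have mean $\mu<u$ and put $\Delta=u-\mu$. Pinsker's inequality gives $d(P,u)\ge\Delta^2/2$. For $u<1$, the dual formula of Honda and Takemura (2010), rescaled to $[-1,1]$, states that
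$$d(P,u)=\max_{0\le\lambda\le1/(1-u)}F(\lambda),\qquad F(\lambda)=\mathbb E_P\log\big(1+\lambda(u-X)\big).\tag{6}$$
Note that $\mu^*\le1-s^2/2$ on $\mathcal V_s$.

**Lemma 3.** *Suppose that $P$ has variance $\sigma^2\ge s^2$ and that $\mu<u\le1-s^2/2$.*

*(a) The maximizer in (6) satisfies $\Delta/2\le\lambda^*\le C\Delta$. Also $d(P,u)\le C\Delta^2$, and $d(P,u)=\Delta^2/(2\sigma^2)+\mathcal O(\Delta^3)$ uniformly as $\Delta\to0$.*

*(b) If $\rho\le c$, $W(P',P)\le\rho\Delta$ and $|u'-u|\le\rho\Delta$, then $|d(P',u')/d(P,u)-1|\le C\sqrt\rho$.*

*Proof.* (a) We have $\lambda(u-X)\in[-1,4/s^2]$, and on this interval $\log(1+y)\le y-cy^2$. Thus $\Delta^2/2\le F(\lambda^*)\le\lambda^*\Delta-cs^2(\lambda^*)^2$, which gives the inequalities. For small $\Delta$ and $\lambda\le C\Delta$, we have $F(\lambda)=\lambda\Delta-\lambda^2\sigma^2/2+\mathcal O(\Delta^3)$. Maximizing gives the expansion.

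(b) Put $\lambda=(1-\sqrt\rho)\lambda^*$. By concavity, $F(\lambda)\ge(1-\sqrt\rho)d(P,u)$. For small $\rho$, both $1+\lambda(u-y)$ and $1+\lambda(u'-y)$ are at least $\sqrt\rho/2$ for $y\in[-1,1]$. Using this $\lambda$ in (6) for $(P',u')$, with an optimal coupling of $P$ and $P'$, yields
$$d(P',u')\ge F(\lambda)-\frac{2\lambda}{\sqrt\rho}\cdot2\rho\Delta\ge(1-C\sqrt\rho)\,d(P,u).$$
The pair $(P',u')$ satisfies the hypotheses with $s/2$ in place of $s$, and its gap is at least $\Delta/2$. Exchanging the two pairs gives the reverse inequality. ∎

## Appendix B Proofs for Section 2

### B.1 Proof of Theorem 1

For positive $m_1,\dots,m_p$ with $p\ge2$, the bound $1/m_i+1/m_j\ge4/(m_i+m_j)$ and Jensen's inequality give
$$\binom p2^{-1}\sum_{i<j}\sqrt{\frac1{m_i}+\frac1{m_j}}\ \ge\ \sqrt{\frac{2p}{\sum_im_i}}.\tag{7}$$

**Part (b).** Let every arm be uniform on $\{-1,1\}$. Apply Lemma 2 to all arms with $I_l=[-r_0,r_0]$ and $b_l=\eta r_0$, and average over pairs using (7). This gives
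$$\bar e_n\ge(1-\eta)^{K+1}\sqrt{\frac{4K}{\pi(n+Kk_1)}},$$
where $k_1$ does not depend on $n$. Let $n\to\infty$ and then $\eta\to0$.

**The hard instances.** Fix small $\eta>0$ and $\beta\in(0,1/6]$. Arm 1 always pays $1-\beta$. Arms $2,\dots,K$ pay $\pm1$, with means $x=(x_2,\dots,x_K)$ in the cube $\mathcal X_0$ of radius $r=\min\{r_0,\beta\}$ around $(-1/3,\dots,-1/3)$. Here $r_0$ comes from Lemma 2 with $s^2=8/9$. Write
$$e(x)=e_{\nu_x},\qquad S(x)=\mathbb E_x[n-N_1].$$
Then $\nu_x\in\mathcal E(1)$ and $R_{\nu_x}\ge(4/3-2\beta)S(x)$.

Apply Lemma 2 with $J=\{2,\dots,K\}$. For $K=2$ use the pair $(1,2)$. For $K\ge3$ average over the pairs in $J$ using (7). For any cube $\mathcal X\subset\mathcal X_0$ and margin $b$, we obtain
$$\int_{\mathcal X}e(x)\,dx\ge(1-\eta)c_0\int_{\mathcal X^-}\Big(S(x)+(K-1)\lceil M/b^2\rceil\Big)^{-1/2}dx,\tag{8}$$
where $c_0=\sqrt{16q_K/(9\pi)}=c_K/\sqrt{4/3}$.

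**Part (c).** Take $\mathcal X=\mathcal X_0$ and $b=\eta r$ in (8). The volume ratio of $\mathcal X^-$ to $\mathcal X$ is $(1-\eta)^{K-1}$. Bound $e(x)$ and $S(x)$ by their suprema, and note that $\eta$ and $\beta$ are arbitrarily small.

**Part (a).** Suppose that $\sup_\nu e_\nu\sqrt{R_\nu}\le\bar c$ along a subsequence, with $0<\bar c<c_K$. We work along this subsequence. Put $f=S^{-1/2}$ and $c'=\bar c\,(4/3-2\beta)^{-1/2}$, so that $e\le c'f$ on $\mathcal X_0$. Choose $\beta$ and $\eta$ so small that
$$(1+\eta)c'\le(1-\eta)^2c_0.\tag{9}$$
The function $f$ may vary greatly over $\mathcal X_0$, so one application of (8) is not enough. We will find a cube on which (8) forces the integral of $f$ to grow too fast.

*Step 1: $\sup_{\mathcal X_0}f\to0$.* Otherwise, along a further subsequence, there are points $x$ with $S(x)$ bounded. Consider two alternatives to $\nu_x$ in which arm 2 pays $\pm1$ with mean $1-\beta/2$ or $1-\beta/4$. Their values of $\Delta^{(1,2)}$ differ by $\beta/4$. For large $n$, Markov's inequality gives $\mathbb P_x(N_1\ge n/2)\ge1/2$. So for one alternative $\nu'$, the event
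$$\big\{N_1\ge n/2,\ \ |\hat\Delta^{(1,2)}-\Delta^{(1,2)}(\nu')|\ge\beta/8\big\}$$
has $\mathbb P_x$-probability at least $1/4$. The left side of (5) is bounded, so this event has $\mathbb P_{\nu'}$-probability at least some $p_0>0$ independent of $n$. Then $e_{\nu'}\ge p_0\beta/8$ and $R_{\nu'}\ge p_0n\beta/4$, which contradicts the bound $\bar c$.

*Step 2: choosing a center.* Fix $L\ge1$. We claim that, for large $n$, there is a point $x^0$ such that the cube of radius $Lf_0$ around $x^0$, where $f_0=f(x^0)$, lies in $\mathcal X_0$ and has $f\le2f_0$ throughout.

Start at the center of $\mathcal X_0$. From the current point $x$, move to a point $x'$ with $\|x'-x\|_\infty\le Lf(x)$ and $f(x')>2f(x)$, if there is one. The visited values of $f$ grow geometrically, so they sum to at most $2\sup_{\mathcal X_0}f$. By induction, all cubes examined lie within distance $2L\sup_{\mathcal X_0}f$ of the center, which is at most $r$ for large $n$. The process stops because $f$ is positive and bounded on $\mathcal X_0$. This proves the claim.

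For $1\le t\le L$, define
$$H(t)=f_0^{-K}\int_{\|x-x^0\|_\infty\le tf_0}f(x)\,dx.$$
The cube has dimension $K-1$, so $H(t)\le2(2t)^{K-1}$.

*Step 3: $H(1)$ is bounded below.* Let $\|h\|_\infty\le f_0$. The divergence between two $\pm1$ distributions with means in $[-2/3,2/3]$ is at most the squared difference of the means. Hence the left side of (5), from $\nu_{x^0}$ to either of $\nu_{x^0\pm h}$, is at most $S(x^0)f_0^2=1$.

The two values of $\Delta^{(1,2)}$ differ by $2|h_2|$. Under $\nu_{x^0}$, the estimator misses one of them by at least $|h_2|$ with probability at least $1/2$. By (5),
$$e(x^0+h)+e(x^0-h)\ge p_1|h_2|$$
for an absolute constant $p_1>0$. Integrating over $h$ and using $e\le c'f$ gives $H(1)\ge c_1:=2^{K-3}p_1/c'$.

*Step 4: geometric growth.* Fix $B$ with $(K-1)M/B^2\le\eta/8$, and let $b=Bf_0$. By Step 1, for large $n$ we have, throughout the cube of Step 2,
$$(K-1)\lceil M/b^2\rceil\le\eta/(4f_0^2)\le\eta S(x).$$
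So (8) gives $c'H(t+B)\ge(1-\eta)^2c_0H(t)$ whenever $t+B\le L$. By (9), $H(t+B)\ge(1+\eta)H(t)$. With $L=1+lB$ for an integer $l$, it follows that
$$(1+\eta)^lc_1\le2(2+2lB)^{K-1}.$$
Neither $c_1$ nor $B$ depends on $L$, so this fails for large $l$. ∎

### B.2 Proof of Lemma 1

For $K\ge3$, take $m_i=2\sigma_i^2T$ and use (3).

For $K=2$, let $\Delta=\mu_1-\mu_2\ge0$. If $\Delta\le\kappa/2$, take $m=(2T,2T)$. Otherwise put $y=\kappa/\Delta<2$ and $m=((4-y)T,\ yT)$. This allocation has cost $\kappa T$ and total $4T\le n$. Since $\sigma_i^2\le1-\mu_i^2$, it suffices to show that $g(\mu_1)\le1$, where
$$g(t)=\frac{1-t^2}{4-y}+\frac{1-(t-\Delta)^2}{y}.$$
This concave quadratic is largest at $t_0=\Delta(4-y)/4$, and $t_0\ge1$ exactly when $y\le32/35$. In that case
$$g(\mu_1)\le g(1)=\Delta^2(2-\Delta)/\kappa\le1.$$

If $32/35<y<2$, we use $g(t_0)=4/(y(4-y))-\Delta^2/4$. The inequality $g(t_0)\le1$ is equivalent to
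$$\frac{4y(2-y)^2}{4-y}\le\kappa^2.$$
The logarithmic derivative of the left side is $\frac1y+\frac1{4-y}-\frac2{2-y}\le\frac{35}{32}+\frac12-\frac{35}{19}<0$. At $y=32/35$ the left side equals $\kappa(38/35)^2$, which is less than $\kappa^2$. ∎

### B.3 Proofs of Theorems 3 and 4

Let $\omega=\max_iW(\hat P_i,P_i)$. Since $W$ is the $L^1$ distance between distribution functions,
$$\mathbb E\,\omega\le K/\sqrt{\gamma T}.\tag{10}$$
Also $|\hat\Delta_i-\Delta_i|\le2\omega$ and $|\hat\sigma_i^2-\sigma_i^2|\le4\omega$.

**Lemma 4.** *Suppose that $m\in\mathcal M(\hat\nu,T)$, or that $m\in\mathcal M(\nu,T)$ and $\omega\le\gamma^2/8$. Then some $m'\in\hat{\mathcal M}$ satisfies $m_i'\le m_i+\gamma T$ for all $i$.*

*Proof.* Let $m_i'$ be the projection of $(1-2\gamma)m_i$ onto $[\gamma T,T/\gamma]$. The total is at most $(1-2\gamma)n+K\gamma T\le(1-\gamma)n$. The projection increases each variance term by at most $\gamma/T$. Replacing $\sigma_i^2$ by $\hat\sigma_i^2$, if needed, adds at most $4\omega/(\gamma T)\le\gamma/(2T)$ to each term. Every pair sum is therefore at most $((1-2\gamma)^{-1}+3\gamma)/T\le(1+6\gamma)/T$. ∎

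*Proof of Theorem 3.* By Lemma 4, the regret of Phases 1 and 2, given the pilot, is at most
$$\hat Q+C\gamma T+2K\omega T/\gamma,\qquad\text{where }\hat Q=\min_{m\in\mathcal M(\hat\nu,T)}\sum_i\hat\Delta_im_i.$$
By (10), the last term has expectation $o(T)$. Lemma 1 applied to $\hat\nu$ gives $\hat Q\le\kappa q_KT$.

In both parts $T/\log n\to\infty$. Some pilot mean is off by more than $\gamma$ with probability at most $2K\exp(-\gamma^3T/2)$, so this event contributes $o(1)$ to the regret. Outside it, committing when $\hat\Delta_{\min}>2\gamma$ selects the best arm and costs nothing. In part (b), we always have $\hat\Delta_{\min}\ge\delta-2\gamma>2\gamma$ outside this event, which proves (b).

For (a), it remains to treat $\hat\Delta_{\min}\le2\gamma$. The allocation $m_i=2\hat\sigma_i^2T$ and (3) then give
$$\hat Q\le2(K-2)\kappa T+4\gamma T.$$
Given the past, Phase 3 costs at most $R_n^*+1\le\kappa q_KT/(K-1)+1$. The result follows because $2(K-2)+q_K/(K-1)=q_K$ for every $K\ge2$. ∎

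*Proof of Theorem 4.* Given the pilot, $\hat\Delta^{(i,j)}-\Delta^{(i,j)}$ is a sum of independent centered variables $\xi_l$ with $|\xi_l|\le2/(\gamma T)$. This proves unbiasedness. The variance $V$ of the sum is at most $(1+6\gamma+8\omega/\gamma)/T$.

For independent centered summands with total variance $V>0$, Goldstein (2010) bounds the $W$ distance from their sum to $\mathcal N(0,V)$ by $\sum_l\mathbb E|\xi_l|^3/V$. Here this is at most $2/(\gamma T)$. The conditional mean absolute error is therefore at most
$$\sqrt{2V/\pi}+\frac2{\gamma T}\le\Big(1+3\gamma+\frac{4\omega}\gamma\Big)\varepsilon(T)+\frac2{\gamma T},$$
which also holds when $V=0$. Take expectations and use (10). ∎

### B.4 Proof of Theorem 5

Sufficiency on $\mathcal E$ is Theorem 2. For necessity, put
$$T_n=\min\{\bar R_n/(\kappa q_K),\ n/(2K)\}.$$
Since $R_n^*=\mathcal O(\sqrt n)$, the hypothesis of Theorem 3(a) holds for large $n$. Let $\gamma\to0$ slowly enough. Theorems 3 and 4 then give a design with
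$$\bar R_n'\le(1+o(1))\kappa q_KT_n,\qquad\bar e_n'\le(1+o(1))\varepsilon(T_n).$$
In particular $\limsup\bar e_n'(\bar R_n')^{1/2}\le c_K$. We have $\kappa q_KT_n\le\bar R_n$, and Theorem 1(a,b) gives
$$\varepsilon(T_n)=\max\Big\{c_K\bar R_n^{-1/2},\ \sqrt{4K/(\pi n)}\Big\}\le(1+o(1))\bar e_n.$$
So the new design is asymptotically no worse in either objective. If (1) fails, then $\limsup\bar e_n\bar R_n^{1/2}>c_K$ by Theorem 1(a). One of the two ratios in Definition 1 then has lower limit below 1, and the new design dominates.

On $\mathcal E(\delta)$, necessity follows in the same way with $T_n=\bar R_n/(\kappa q_K)$, using Theorems 3(b) and 1(c). For sufficiency, (1) gives $\bar e_n\to0$, so a dominating design has $\bar e_n'\to0$. Theorem 1(c) forces $\bar R_n'\to\infty$ and then $\liminf\bar e_n'(\bar R_n')^{1/2}\ge c_K$. This contradicts dominance. ∎

## Appendix C Proofs for Section 3

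Write $\Phi=\Phi_n(\nu,T)$ and $d_i=d(P_i,\mu^*)$, and set $\ell_i=0$ for optimal arms. For $\nu\in\mathcal V_s$, every $m\in\mathcal M(\nu,T)$ has $m_i\ge s^2T$. Hence
$$\Phi\ge s^2T\sum_i\Delta_i,\qquad\Phi\ge\sum_i\Delta_i\ell_i.\tag{11}$$

### C.1 Proof of Theorem 6

The error bound is Theorem 4. For the regret, put $r_\nu=\min\{\sqrt n,1/\Delta_{\min}\}$ and take $\gamma$ small in terms of $s$, $\eta$ and $K$.

*Step 1: an optimal arm rarely rejects a level below its mean.* Let $u=\mu^*-\delta$ with $\delta>0$, and let $\lambda\in\Lambda$ satisfy $\lambda(1-u)<1$. For an optimal arm, the product in (4) is a nonnegative supermartingale. It ever exceeds $3n\lambda^2$ with probability at most $1/(3n\lambda^2)$. The sum of these bounds over grid points $\lambda>2\delta$ is at most $C_\gamma/(n\delta^2)$.

For $\lambda\le2\delta$, put $z=2\delta/\lambda\ge1$. The $z$-th power of the product is at most $\exp(2\delta\sum_l(u-X_l))$, which is a supermartingale by Hoeffding's lemma. Since $n\lambda^2\ge1$, the crossing probability is at most
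$$(3n\lambda^2)^{-z}\le\frac{3^{-z}}{n\lambda^2}=\frac{z^23^{-z}}{4n\delta^2}.$$
The values of $z$ form a geometric sequence, so these bounds also sum to at most $C_\gamma/(n\delta^2)$. Thus the arm ever rejects $u$ with probability at most $C_\gamma/(n\delta^2)$.

*Step 2: a suboptimal arm rejects it quickly.* An arm with $n\Delta_i^2<256$ contributes at most $n\Delta_i\le256r_\nu$ to the regret. Consider an arm with $n\Delta_i^2\ge256$, and let $u=\mu^*-\theta\Delta_i$ with $\theta\in\{\gamma^2,1/2\}$. Suppose that $\lambda\in\Lambda$ satisfies
$$\lambda(1-u)\le1-\gamma,\qquad\lambda\le C\Delta_i,\qquad F:=\mathbb E\log(1+\lambda(u-X_{i,1}))\ge c\Delta_i^2.\tag{12}$$
Let $\tau$ be the first $k$ at which (4) holds for this $u$ and $\lambda$, and put
$$k_0=\frac{\log(3n\lambda^2)}{(1-\gamma)F}.$$
The logarithms of the factors in (4) lie in an interval of length $2\lambda/\gamma$. For integers $k\ge k_0$, Hoeffding's inequality gives $\mathbb P(\tau>k)\le\exp(-k\gamma^4F^2/(2\lambda^2))$. Summing, $\mathbb E(\tau-k_0)_+\le C_\gamma/\Delta_i^2$.

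The rejected levels of an arm form an open, upward closed subset of $(-\infty,1)$. So $U_i<u$ once arm $i$ has $\tau$ post-pilot pulls. A fixed optimal arm that never rejects $u$ always has index at least $u$. On that event, arm $i$ receives at most $\max\{\lceil\hat m_i\rceil,\tau\}$ post-pilot pulls. Off that event it receives at most $n$. By Step 1,
$$\mathbb EN_i\le\gamma T+\mathbb E\max\{\hat m_i,k_0\}+C_\gamma/\Delta_i^2.\tag{13}$$

*Step 3: consistency.* For an arbitrary instance, take $\theta=1/2$ and a grid point $\lambda\in[\Delta_i/32,\Delta_i/16]$. One exists because $\Delta_i/16\ge n^{-1/2}$. From $\log(1+y)\ge y-y^2$ for $|y|\le1/4$, we get $F\ge\lambda\Delta_i/2-4\lambda^2\ge\Delta_i^2/128$. So (12) holds with absolute constants. Since $\hat m_i\le T/\gamma$, (13) gives, when $\Delta_{\min}>0$,
$$R_\nu\le C_\gamma\Big(T\Delta_{\max}+\sum_{i:\Delta_i>0}\frac{1+\log(1+n\Delta_i^2)}{\Delta_i}\Big)\le C_\gamma\Big(T\Delta_{\max}+\frac{2+\log(1+n\Delta_{\min}^2)}{\Delta_{\min}}\Big).$$
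The last step uses $\log(1+n\Delta_i^2)\le\log(1+n\Delta_{\min}^2)+2\log(\Delta_i/\Delta_{\min})$. Consistency follows for every $a>0$.

*Step 4: the sharp count.* Let $\nu\in\mathcal V_s$ and $\theta=\gamma^2$, and let $\lambda^*$ attain $d(P_i,u)$ in (6). By Lemma 3(a), $\Delta_i/4\le\lambda^*\le C\Delta_i$. So there is a grid point $\lambda\in[(1-2\gamma)\lambda^*,(1-\gamma)\lambda^*]$. Concavity and Lemma 3(b) give
$$F\ge(1-2\gamma)d(P_i,u)\ge(1-C\gamma)d_i.$$
Thus (12) holds and $k_0\le(1+C\gamma)\ell_i+C/\Delta_i^2$. Put $g_i(m)=\Delta_i(m-\ell_i)_+$. By (11) and (13),
$$R_\nu\le(1+C\gamma)\Big(\sum_i\Delta_i\ell_i+\mathbb E\sum_ig_i(\hat m_i)\Big)+C\gamma\Phi+C_\gamma r_\nu.\tag{14}$$

*Step 5: the estimated program.* Define $\hat g_i$ from $\hat\nu$ in the same way. Then $\hat m$ minimizes $\sum_i\hat g_i(m_i)$ over $\hat{\mathcal M}$. We compare $\hat g_i$ and $g_i$ on $[0,T/\gamma]$.

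Suppose first that $\Delta_i>0$ and $\omega\le\gamma^2\Delta_i$. Then $|\hat\Delta_i-\Delta_i|\le2\gamma^2\Delta_i$, and Lemma 3(b) gives $|\hat\ell_i-\ell_i|\le C\gamma\ell_i$. Hence
$$|\hat g_i-g_i|\le2\gamma\Delta_iT+C\gamma\Delta_i\ell_i.$$
Otherwise $\Delta_i$ and $\hat\Delta_i$ are both at most $3\omega/\gamma^2$, so both functions take values in $[0,3\omega T/\gamma^3]$. By (11),
$$\sum_i\sup_{[0,T/\gamma]}|\hat g_i-g_i|\le C\gamma\Phi+C_\gamma\omega T.$$

Let $m^\circ$ attain $\Phi$. If $\omega\le\gamma^2/8$, compare $\hat m$ with the vector that Lemma 4 produces from $m^\circ$. This gives
$$\sum_ig_i(\hat m_i)\le\sum_ig_i(m_i^\circ)+C\gamma\Phi+C_\gamma\omega T.$$
The same bound holds if $\omega>\gamma^2/8$, because the left side is at most $2KT/\gamma$. Inserting it in (14) and using (10),
$$R_\nu\le(1+C\gamma)\Phi+C_\gamma\sqrt T+C_\gamma r_\nu.$$
Finally, $\sqrt T\le\sqrt n$. If $\Delta_{\min}>0$, then also $C_\gamma\sqrt T\le\gamma T\Delta_{\min}+C_\gamma^2/(4\gamma\Delta_{\min})$, and $T\Delta_{\min}\le\Phi/s^2$ by (11). So the middle term is absorbed by the other two. Choosing $C\gamma\le\eta$ completes the proof. ∎

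### C.2 Proof of Theorem 7

Let $\zeta>0$ be small in terms of $s,\eta,a$ and $K$. Take $r_0$ and $M$ from Lemma 2 with tolerance $\zeta$. Decreasing $\rho$ only strengthens the theorem, so assume that $\rho\le\min\{\zeta^2,r_0/2\}$. Constants $C'$ below may depend on all these parameters and on $A$, but not on $n$, $T$, $\nu$ or $G$.

Put $\bar\Delta_i=\max\{\Delta_i,\Delta_{\min}\}$. Apply Lemma 2 to all arms, with
$$I_i=[\mu_i-\rho\bar\Delta_i,\ \mu_i+\rho\bar\Delta_i],\qquad b_i=\rho^2\bar\Delta_i.$$
Each $\nu_x$ lies in $\mathcal U_\rho(\nu)$, has the same best arm as $\nu$, and has gaps at least $(1-2\rho)\Delta_i$. Also $k_i\le C'/\bar\Delta_i^2$. Let $\bar m_i$ be the average of $\mathbb E_xN_i$ over $\mathcal X^-$. Then
$$\sup_{\nu'\in\mathcal U_\rho(\nu)}R_{\nu'}\ge(1-2\rho)\sum_i\Delta_i\bar m_i.\tag{15}$$

*Step 1: accuracy makes the average allocation nearly feasible.* The map $m\mapsto(\sigma_i^2/m_i+\sigma_j^2/m_j)^{1/2}$ is convex. Lemma 2, Jensen's inequality and the error hypothesis give, for all $i\ne j$,
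$$(1-\zeta)(1-\rho)^K\Big(\frac{\sigma_i^2}{\bar m_i+k_i}+\frac{\sigma_j^2}{\bar m_j+k_j}\Big)^{1/2}\le\frac{1-\eta}{\sqrt T}.$$
For small $\zeta$, the vector $(1-\zeta)(\bar m+k)$ therefore meets the variance constraints of $\mathcal M(\nu,T)$. Its total is at most $n$ for large $G$, since $\sum_ik_i\le C'n/G\le\zeta n$. Hence
$$\Phi\le\sum_i\Delta_i\max\{\bar m_i+k_i,\ \ell_i\}.\tag{16}$$

*Step 2: consistency forces exploration.* Call a suboptimal arm *relevant* if $\Delta_i\ell_i\ge\zeta T\Delta_{\max}$. We claim that, for large $G$, every relevant arm satisfies
$$\mathbb E_xN_i\ge(1-a-C\zeta)\ell_i\qquad\text{for all }x\in\mathcal X^-.\tag{17}$$
Put $y=n\Delta_i^2\ge G$ and $u=\mu^*+2\rho\Delta_i$. By Lemma 3(b), there is a distribution $Q$ with mean at least $u$ and
$$\mathrm{KL}(P_i^{[x_i]}\|Q)\le(1+C\zeta)d_i.$$
Mixing $Q$ with $P_i^{[x_i]}$ does not increase this divergence, so we may assume that $Q$ has mean exactly $u$.

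Let $\nu'$ be $\nu_x$ with arm $i$ replaced by $Q$. Its best arm is $i$, with $\rho\Delta_i\le\Delta_{\min}(\nu')\le3\rho\Delta_i$ and $\Delta_{\max}(\nu')\le2\Delta_{\max}$. Relevance and $d_i\ge\Delta_i^2/2$ give $T\Delta_{\max}\le2\log(1+y)/(\zeta\Delta_i)$. For $Z=1-N_i/n$, consistency then yields
$$\mathbb E_{\nu'}Z\le\frac{R_{\nu'}}{n\rho\Delta_i}\le C'y^{a-1}\log(1+y).$$
If $\mathbb E_xN_i\ge\ell_i$, then (17) holds. Otherwise $\mathbb E_xZ\ge1-2\log(1+y)/y$, and for large $G$ inequality (5) gives
$$(1+C\zeta)\,d_i\,\mathbb E_xN_i\ge(1-a-\zeta)\log(1+y).$$
This proves (17).

*Step 3: conclusion.* By Lemma 3(a), suboptimal arms have $\ell_i\ge c\log(G)/\Delta_i^2$, so $k_i\le\zeta\ell_i$ for large $G$. Combining (16), (17) and (11),
$$\Phi\le\frac{\sum_i\Delta_i\bar m_i}{1-a-C\zeta}+\zeta\sum_i\Delta_i\ell_i+K\zeta T\Delta_{\max}\le\frac{\sum_i\Delta_i\bar m_i}{1-a-C\zeta}+C\zeta\Phi.$$
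Together with (15), this proves the theorem for small $\zeta$. ∎

### C.3 Proof of Theorem 8

Choose $\beta\in(0,1]$ with $n\ge2K(1+\beta)T_n$ for large $n$, and drop the index $n$ from $\nu_n$ and $T_n$. Constants may now depend on $\beta$. We first show that, for small $\zeta$,
$$\Phi_n(\nu',T)\le(1+C\sqrt\zeta)\,\Phi_n(\nu,(1-\zeta)T)\qquad\text{for all }\nu'\in\mathcal U_\zeta(\nu).\tag{18}$$
Let $m$ attain $\Phi_n(\nu,(1-\zeta)T)$. Then $m_i\ge s^2T/2$, and the pair variances of $m$ under $\nu'$ are at most $(1+C_1\zeta)/T$ for a constant $C_1$. Put
$$t=2C_1\zeta/\beta,\qquad m_i'=(1-t)m_i+2t(1+\beta)T.$$
The total of $m'$ is at most $n$. By convexity, its pair variances under $\nu'$ are at most $[(1-t)(1+C_1\zeta)+t/(1+\beta)]/T\le1/T$. So $m'\in\mathcal M(\nu',T)$, and $m_i'\le(1+C\zeta)m_i$. Passing from $\nu$ to $\nu'$ preserves the best arm. By Lemma 3(b), it multiplies each $\Delta_i$ and $\ell_i$ by at most $1+C\sqrt\zeta$. This proves (18).

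*Sufficiency.* For small $\rho$, every $\nu'\in\mathcal U_\rho(\nu)$ lies in $\mathcal V_{s/2}$ and has $\Delta_{\min}(\nu')\ge\Delta_{\min}(\nu)/2$. Apply Theorem 6 on $\mathcal V_{s/2}$ with a tolerance $\eta'$. By (18) and the monotonicity of $\Phi_n$ in $T$, the regret on $\mathcal U_\rho(\nu)$ is at most
$$(1+\eta'+o(1))(1+C\sqrt\rho)\,\Phi_n(\nu,T).$$
If $\liminf B_n/\Phi_n\ge1$, this is eventually at most $(1+\eta)B_n$ for small $\eta'$ and $\rho$. Theorem 6 also gives the required accuracy and consistency.

*Necessity.* Suppose that $B_n$ is attainable, and fix a small $\eta$. Put $T'=T(1-\eta)^2/(1+\eta)^2$, so that $(1+\eta)\varepsilon(T)=(1-\eta)\varepsilon(T')$. The design given by attainability is $(4A,\eta)$-consistent at level $T'$. Theorem 7 and (18) give, for large $n$,
$$(1+\eta)B_n\ge(1-2\eta)\,\Phi_n(\nu,T')\ge(1-C\sqrt\eta)\,\Phi_n(\nu,T).$$
Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎
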